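\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tile}{\mathcal{S}}
\newcommand{\E}{\operatorname{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Foraging of Renewable Resources without Priors, Communication or Long-Term Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Targets appear in a planar region according to a Poisson process, and a team of agents with sensing radius $r$ must find and visit them. The known asymptotically optimal policies use the spatial density of the targets and an agreed partition of the region. We show that neither is needed. Our agents do not know the density or their own number, never communicate or see one another, and forget everything after each short sortie. On a sortie, an agent inspects a few random tiles and clears the one with the most accumulated waiting time per unit of work. As $r\to0$, this rule attains the optimal mean waiting time of a centralized team that knows the density. This is exact for piecewise uniform densities, holds to any prescribed accuracy for piecewise Lipschitz ones, and allows up to $r^{-1/2+\gamma}$ agents for any $\gamma>0$. In heavy load, with a fixed team and the arrival rate known up to a constant factor, the rule matches the known partitioning policies in the same sense. Agents that instead clear the richest tile lose the entire benefit of a non-uniform density. Finally, in a steady-state model of the small-sensor case, we show that rules which respond only to the density of waiting targets lose a factor of exactly $4/\pi$ in the worst case.
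\end{abstract}

\section{Introduction}
Teams of small autonomous vehicles are asked to watch over large areas and to attend to events as they occur. In many such missions little is known in advance about where events happen, the number of working vehicles is uncertain, and radio contact cannot be relied on. Foraging animals live under the same constraints. It is natural to ask how much performance these constraints cost.

We study this question for the Dynamic Traveling Repairman Problem (DTRP)~\cite{BvR91,BvR93} with limited sensing, as formulated by Enright and Frazzoli~\cite{EF}. Targets arrive with spatial density $\varphi$ and are seen only from within distance $r$. The objective is their mean waiting time, called the system time. Enright and Frazzoli show that for small $r$ a point should be searched at regular intervals, with frequency proportional to $\sqrt\varphi$. Their heavy-load policy uses a frequency proportional to $\varphi^{1/3}$. Both policies follow a timetable computed from $\varphi$, and both divide the environment among the agents.

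Their paper closes with a problem. An agent that has no prior and cannot communicate may be unable to tell a region where few targets arrive from one that other agents clear often. They ask whether this difference matters, and suggest that each agent should seek out target-rich regions, for its own benefit and for that of the team. They also ask whether suitably designed incentives could combine learning with routing.

Learning $\varphi$ would not by itself solve the problem. Agents that run the square-root timetable independently visit each point at the right frequency but at irregular intervals, and the system time depends on the second moment of those intervals. Earlier decentralized policies use more information than is available here. The non-communicating agents of Arsie, Savla and Frazzoli~\cite{ASF} know the locations of outstanding targets. The adaptive policies of Pavone, Frazzoli and Bullo~\cite{PFB} use equitable partitions. The ant robots of~\cite{WLB} coordinate through traces that they deposit; in our policy the targets themselves play that role.

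The rule that we analyze is a sampled version, in the spirit of~\cite{Mitz}, of Whittle's index policy~\cite{Whittle}. Such policies are asymptotically optimal when their fluid dynamics have a globally attracting fixed point, and can fail otherwise~\cite{WW}. Our small-sensor index is known in age-of-information scheduling, where Kadota et al.~\cite{Kadota} give approximation guarantees and Kriouile et al.~\cite{KAM} prove asymptotic optimality for two classes of users on unreliable channels. Serving the largest weighted age is also the Reduce-Max rule of bamboo trimming, for which constant-factor bounds are known~\cite{Kuszmaul}. We need an exact asymptotic result for any finite number of classes, in a system whose flows may oscillate forever.

The contributions of this paper are as follows. 1) We give one policy for anonymous, non-communicating agents that keep nothing from one sortie to the next, and we compute its limiting system time (Theorem~\ref{thm:main}). 2) For small $r$, and up to $r^{-1/2+\gamma}$ agents, it is asymptotically optimal among all limited-sensing policies if $\varphi$ is piecewise uniform, the case treated by the biased policies of~\cite{EF}. It comes within any prescribed factor of optimal if $\varphi$ is piecewise Lipschitz. 3) For a fixed team in heavy load, with the arrival rate known up to a constant factor, it matches the policies of~\cite{EF} in the same sense. 4) In both regimes the right behavior is to be greedy for the \emph{waiting time} of the targets collected. Greed for their \emph{number} gives the system time of a uniform density, which is larger by an unbounded factor. 5) The proof rests on an entropy inequality showing that the level at which tiles are cleared settles down, although no agent knows or stores that level (Lemma~\ref{lem:fluid}). 6) In a steady-state model of the small-sensor case, failing to tell a poor region from a well-served one costs a factor of exactly $4/\pi$ in the worst case (Theorem~\ref{thm:pi}).

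Sec.~\ref{sec:setup} states the problem and recalls known results. Sec.~\ref{sec:lb} contains the lower bounds. Sec.~\ref{sec:alg} presents the policy and its performance, and Sec.~\ref{sec:multi} proves that the agents coordinate. Sec.~\ref{sec:con} summarizes and lists what remains open.

\section{Problem Formulation and Previous Results}
\label{sec:setup}
Let $\Q\subset\reals^2$ be compact and convex, with area $A>0$. Starting from an empty environment, targets arrive according to a Poisson process of intensity $\lambda\varphi(q)\,dq\,dt$. The probability density $\varphi$ is bounded away from zero and \emph{piecewise Lipschitz}: $\Q$ is a finite union of convex pieces, and $\varphi$ is Lipschitz on the interior of each. If it is constant on each piece, it is \emph{piecewise uniform}. We write $\varphi(\tile)=\int_\tile\varphi$.

There are $m$ agents with maximum speed $v$. An agent sees the targets within distance $r$, but not their ages, and removes a target by visiting it. Let $N(t)$ be the number of outstanding targets. In keeping with Little's formula, the system time of a policy is
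\[
\overline T=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E[N(u)]\,du .
\]
We let $\overline T_{\rm opt}$ be its infimum over all policies, including those in which the agents know $\lambda$, $\varphi$ and $m$ and pool their observations.

Our own agents know $\Q$, their own position in a common frame, and the scale parameter $\Lambda$ defined below. They have private random numbers. They do not know $\varphi$ or $m$, and cannot see or signal to each other. We consider two regimes, with $\Lambda\to\infty$ in each.
\begin{itemize}
\item[(S)] \emph{Small sensor:} $r=1/\Lambda$, $\lambda=\lambda_0$, and $1\le m\le\Lambda^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$. Set $\alpha=0$ and $T_0=1/(2mvr)$.
\item[(H)] \emph{Heavy load:} $\lambda=\lambda_0\Lambda$, with $r$ and $m$ fixed. Set $\alpha=1/2$ and $T_0=\beta^2\lambda/(mv)^2$.
\end{itemize}
The constant $\lambda_0>0$ is fixed and unknown to the agents. In both regimes $\lambda=\lambda_0\Lambda^{2\alpha}$, and $mT_0$ is of order $\Lambda$. The constant $\beta$ comes from the following classical results.

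\begin{theorem}[\cite{Few,BHH,RT}]
\label{thm:tsp}
There are absolute constants $\beta,c,C>0$ such that the length $\ell_N$ of the shortest tour through $N$ points of the unit square is at most $C\sqrt N$. If the points are independent and uniform, then $\E[\ell_N]/\sqrt N\to\beta$ and $\Pr[|\ell_N-\E\ell_N|\ge u]\le Ce^{-cu^2}$.
\end{theorem}

For fixed $m$, the spatially unbiased and biased policies of~\cite{EF} have asymptotic system times
\begin{align}
&\frac{T_0}2A, &&\frac{T_0}2\Big(\int_\Q\sqrt\varphi\Big)^2 &&\text{in (S)},\label{eq:S}\\
&\frac{T_0}2\Big(\int_\Q\sqrt\varphi\Big)^2, &&\frac{T_0}2\Big(\int_\Q\varphi^{2/3}\Big)^3 &&\text{in (H)},\label{eq:H}
\end{align}
respectively. We use \eqref{eq:H} only as a benchmark, and make no claim that it cannot be improved.

From now on, $c$ and $C$ denote positive constants that may depend on the fixed data but not on $\Lambda$. In (S), these constants and all $o(1)$ terms are uniform in $m$.

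\section{Lower Bounds on the System Time}
\label{sec:lb}
The first bound is that of~\cite{EF}. We give a non-asymptotic form, since we allow $m$ to grow.

\begin{proposition}
\label{prop:lb}
For all $m$, $r$ and $\lambda$,
\[
\overline T_{\rm opt}\ge\frac{\big(\int_\Q\sqrt\varphi\big)^2}{2m(2rv+\pi r^2)}-1 .
\]
\end{proposition}
\begin{IEEEproof}
Let $a(q,t)$ be the time since $q$ was last sensed, or $t$ if it never was. An extra target inserted at $q$ during $(t-a(q,t),t]$ does not affect the motion up to time $t$, and is still outstanding then. Mecke's formula~\cite{LP} therefore gives $\E[N(t)]\ge\lambda\int_\Q\varphi\,\E[a(q,t)]\,dq$.

Cut $[0,M]$ into $M$ unit slots, and let $K(q)$ count the slots in which $q$ is sensed. An agent senses an area of at most $2rv+\pi r^2$ per slot, so $\int_\Q K\le Mm(2rv+\pi r^2)$. The other slots form at most $K+1$ runs, whence
\[
\int_0^Ma(q,t)\,dt\ge\frac{(M-K)^2}{2(K+1)}\ge\frac{M^2}{2(K+1)}-M .
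\]
By Cauchy--Schwarz, $\int\varphi/(K+1)\ge(\int\sqrt\varphi)^2/\int(K+1)$. Divide by $M$ and let $M\to\infty$.
\end{IEEEproof}

We next consider a team that cannot tell a poor region from a recently cleared one. For this purpose only, we use a steady-state continuum model of (S). Time is measured in units of $T_0$, so the team can clear one unit of area per unit time. The density $\rho$ of outstanding targets at $q$, in units of $\lambda T_0$, grows at rate $\varphi(q)$. A \emph{density rule} resets it to zero at a hazard rate $h(\rho)$, where the function $h$ is the same at all places and times. It may be designed with full knowledge of $\varphi$.

The density reaches $\rho$ before being reset with probability $\exp(-\int_0^\rho h/\varphi(q))$. Its value at a reset is therefore $X_q=G(\varphi(q)\xi)$, where $\xi$ is a standard exponential variable and $G$ is the generalized inverse of $\rho\mapsto\int_0^\rho h$. We admit every nondecreasing $G\ge0$ with $0<\E X_q^2<\infty$, which includes threshold rules. By the renewal-reward theorem, the system time and the capacity constraint are
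\[
\mathcal T=\int_\Q\frac{\E X_q^2}{2\E X_q}\,dq,\qquad
\mathcal W=\int_\Q\frac{\varphi(q)}{\E X_q}\,dq\le1 .
\]
In these units the optimum in \eqref{eq:S} is $\mathcal T^*=S^2/2$, with $S=\int_\Q\sqrt\varphi$.

\begin{theorem}
\label{thm:pi}
In the steady-state model:
\begin{enumerate}
\item For every $\varphi$, the rule with $h(\rho)$ proportional to $\rho$ and $\mathcal W=1$ has $\mathcal T=(4/\pi)\mathcal T^*$.
\item Let $\varphi(q)$ be proportional to $(q_1+\delta)^{-2}$ on the unit square, with $L=2\ln(1+1/\delta)\ge7$. Then every density rule with $\mathcal W\le1$ has
$\mathcal T\ge(4/\pi)(1-7/L)^2\,\mathcal T^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\omega=1/\E\sqrt\xi=2/\sqrt\pi$. A proportional rule has $X_q=\nu\sqrt{\varphi(q)\xi}$ for some $\nu>0$. Then $\mathcal T=\nu\omega S/2$ and $\mathcal W=\omega S/\nu$, which proves 1).

For 2), assume $\mathcal T<\infty$, set $\nu=\sqrt{2\mathcal T}$, and write $G(z)=\nu\sqrt z\,u(\ln z)$. With $u_x=u(x+\ln\xi)$, define
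\[
P_x=\E[\xi u_x^2],\quad M_x=\E[\sqrt\xi\,u_x],\quad F_x=\frac{P_x+1}{2M_x}.
\]
Under the probability measure $\sqrt\varphi\,dq/S$, the variable $\ln\varphi$ is uniform on an interval $[x_0,x_1]$ of length $L$. Hence
\begin{equation}
\sqrt{2\mathcal T}\ge\frac{\mathcal T}\nu+\frac{\nu\mathcal W}2=\frac SL\int_{x_0}^{x_1}F_x\,dx .
\label{eq:avg}
\end{equation}
Since $P_x\ge M_x^2$, we have $M_x\le2F_x$. Expanding $\E[\xi(u_x-\eta)^2]+(1-\eta)^2\ge0$ at $\eta=\omega M_x$ gives
\begin{equation}
F_x\ge\omega+\omega\E[(\xi-\omega\sqrt\xi)u_x].
\label{eq:tangent}
\end{equation}
Let $\chi(z)=\E[(\xi-\omega\sqrt\xi)\mathbf 1\{\ln\xi>z\}]$. The variable $\xi-\omega\sqrt\xi$ has mean zero and changes sign once, so $\chi\ge0$. Also $\chi(z)\le\frac23\omega e^{3z/2}$ and $\chi(z)\le(1+e^z)\exp(-e^z)$. Using the first bound for $z\le0$ and the second for $z\ge0$, we get $\chi(z)\le3\exp(3z/2-e^z)$. It follows that
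\[
\int_\reals u(z)\chi(z-a)\,dz\le3M_a\le6F_a .
\]
The integral over $x\in[a,x_1]$ of the expectation in \eqref{eq:tangent} is $\int u(z)[\chi(z-x_1)-\chi(z-a)]\,dz$. Fubini's theorem applies because $M_x$ and, by \eqref{eq:tangent}, $\E[\xi u_x]$ are at most $CF_x$. As $6\omega<7$,
\[
\int_a^{x_1}F_x\,dx+7F_a\ge\omega(x_1-a).
\]
Integrate over $a\in[x_0,x_1]$ with weight $\frac17e^{-(a-x_0)/7}$. The left side becomes exactly $\int_{x_0}^{x_1}F_x\,dx$, and the right side is at least $\omega(L-7)$. Now use \eqref{eq:avg}.
\end{IEEEproof}

Thus, in steady state, the difference raised in~\cite{EF} does matter, and its worst-case price is $4/\pi\approx1.27$. The rule in part 1) amounts to clearing the neighborhood of a target met by chance, a form of area-restricted search~\cite{KO}. It produces the square-root frequencies and loses only through the irregularity of its visits. That proportional feedback yields a square-root allocation was observed for file replication by Cohen and Shenker~\cite{CS}. The averaging over scales in part 2) follows the idea of the Hunt--Stein theorem~\cite{LR}.

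\section{A Policy without Priors or Communication}
\label{sec:alg}
An agent can tell the two kinds of region apart by looking at the same spot twice. We now build a policy on this observation. Let $k=\lceil\ln\Lambda\rceil$ and
\[
s=\frac{k^{13}}{\sqrt\Lambda},\quad p=\frac{k^3}{\sqrt\Lambda},\quad w=k^5\sqrt\Lambda,\quad D=k^7 .
\]
The powers of $k$ are chosen for convenience in the proof. Take a grid of squares of area $s$, and attach the part in $\Q$ of each boundary square to a nearest square contained in $\Q$. This gives tiles $\tile_1,\dots,\tile_n$ of diameter at most $C\sqrt s$, all but $o(n)$ of them squares, with $ns\to A$. In each tile fix a square \emph{probe} of area $p$.

The policy has an exponent $b\in[0,1]$ and a precision $\epsilon\ge0$. For $\epsilon>0$, rates are rounded by
\[
R_k(z)=\exp\big(\epsilon\lceil\epsilon^{-1}\ln z-1/k\rceil\big),
\]
and $R_\infty$ is the same function without the term $1/k$. For $\epsilon=0$, both are the identity. There are two subroutines.

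\subsection*{INSPECT}
Scan the probe of the tile twice, starting the two scans a time $w$ apart and removing nothing. A scan takes time at most $Cw/k^2$. Let $Z_1$ and $Z_2$ be the two counts. Return the score
\[
R_k\Big(\frac{Z_2-Z_1}{pw\Lambda^{2\alpha}}\Big)^{b}\cdot\frac{wZ_1}{Z_2-Z_1},
\]
or zero if $Z_2\le Z_1$. The argument of $R_k$ estimates $\lambda_0\varphi$. The second factor estimates the time since any agent last cleared the tile.

\subsection*{CLEAR}
This is essentially the service routine of~\cite{EF}.
\begin{itemize}
\item In (S), sweep the squares of the tile in lanes of width $2r$, with the path projected onto $\Q$. Make a round trip of length at most $2r$ to each target of the tile that is seen from the path.
\item In (H), take a snapshot of the tile and follow a shortest tour through the targets in it.
\end{itemize}
We say that the agent \emph{claims} a target when it begins the round trip or takes the snapshot. Every target that is in the tile when CLEAR starts is gone when it ends.

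\subsection{The Sample-and-Clear (SC) Policy}
Each agent repeats the following \emph{sortie} forever.
\begin{enumerate}
\item Draw a list of $D$ tiles, independently and uniformly, and INSPECT each of them.
\item With probability $k^{-2}$, CLEAR the first tile on the list; such a sortie is \emph{exploratory}. Otherwise CLEAR a tile with the highest score.
\item Forget everything.
\end{enumerate}
No two agents need be synchronized, and nothing prevents them from choosing the same tile.

\begin{theorem}
\label{thm:main}
Suppose that $\epsilon>0$, or that $\epsilon=0$ and $\varphi$ is piecewise uniform. Let $g=R_\infty(\lambda_0\varphi)^b$. In both (S) and (H),
\begin{equation}
\lim_{\Lambda\to\infty}\frac{\overline T_{\rm SC}}{T_0}=\Theta:=\frac12\Big(\int_\Q\varphi^\alpha g^{1-\alpha}\Big)^{\frac1{1-\alpha}}\int_\Q\frac\varphi g .
\label{eq:main}
\end{equation}
In (S) the convergence is uniform over $1\le m\le\Lambda^{1/2-\gamma}$.
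\end{theorem}

The proof occupies Sec.~\ref{sec:multi}.

\begin{corollary}
\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold as $\Lambda\to\infty$, exactly if $\epsilon=0$ and to within a factor $e^{b\epsilon}$ otherwise.
\begin{enumerate}
\item In (S) with $b=1/2$, $\overline T_{\rm SC}/\overline T_{\rm opt}\to1$.
\item In (H) with $b=1/3$, $\overline T_{\rm SC}$ is asymptotic to the biased value in \eqref{eq:H}.
\item With $b=0$, $\overline T_{\rm SC}$ is asymptotic to the unbiased value in \eqref{eq:S} or \eqref{eq:H}.
\item With $b=1$, $\overline T_{\rm SC}$ is asymptotic to $T_0A/2$ in both regimes, whatever $\varphi$ is.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The value $\Theta$ is unchanged when $g$ is multiplied by a constant, and $1\le g/(\lambda_0\varphi)^b\le e^{b\epsilon}$. Substitute $g=\varphi^b$ in \eqref{eq:main}. For 1), combine with Proposition~\ref{prop:lb}, noting that $mr\to0$.
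\end{IEEEproof}

These exponents have a simple meaning. A tile left alone for time $a$ holds a number of targets proportional to $\varphi a$. Their accumulated waiting time is proportional to $\varphi a^2$, and the time to clear them is proportional to $(\varphi a)^\alpha$. An agent that is paid per target, and maximizes its immediate rate of pay, therefore uses $b=1$. This is the search for target-rich regions suggested in~\cite{EF}. It equalizes the density at which tiles are cleared, as in the ideal free distribution of ecology~\cite{FL}, and in (S) it loses the unbounded factor $A/(\int\sqrt\varphi)^2$. An agent that is paid the waiting time of each target ranks tiles by $\varphi^{1-\alpha}a^{2-\alpha}$, so it uses $b=(1-\alpha)/(2-\alpha)$. This one incentive gives the square-root law in (S) and the cube-root law in (H).

\section{Multiple Agents without Regions of Dominance}
\label{sec:multi}
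To prove Theorem~\ref{thm:main}, we show that almost all tiles are cleared when their weighted age $ga$ is near one common level. The danger is that this level could oscillate, with waves of tiles falling due together. We first exclude this in a fluid model, and then reduce the stochastic system to that model.

\subsection{An Entropy Inequality}
In the next lemma, a point $(t,y)$ stands for a tile that is cleared at time $t$ and was previously cleared at time $t-y$. The three hypotheses say that the team is always busy, that each tile is always between two clearings, and that the largest weighted age goes first.

\begin{lemma}
\label{lem:fluid}
Let $0\le\alpha<1$, $0<y_-<y_+$, and $g_j,A_j>0$ for $j=1,\dots,J$. Let $\mu_j$ be Radon measures on $\reals\times[y_-,y_+]$ such that, for all continuous $\zeta$ with compact support:
\begin{itemize}
\item[(F1)] $\sum_j\int\zeta(t)y^\alpha\,d\mu_j=\int\zeta$;
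\item[(F2)] $\int\big(\int_{t-y}^t\zeta\big)\,d\mu_j=A_j\int\zeta$ for each $j$;
\item[(F3)] if $(t,y)\in\operatorname{supp}\mu_j$, $(t',y')\in\operatorname{supp}\mu_{j'}$ and $t<t'$, then $g_{j'}(y'-(t'-t))\le g_jy$.
\end{itemize}
Define $\theta_*$ by $\theta_*^{1-\alpha}=\sum_jA_jg_j^{1-\alpha}$. Then for $L\ge1$,
\[
\sum_j\int_{0\le t\le L}|g_jy-\theta_*|\,d\mu_j\le CL^{3/4},
\]
where $C$ depends only on $\alpha$, $y_\pm$ and the $g_j,A_j$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: there is one level at each time.} Let $\Sigma$ be the set of points $(t,g_jy)$ with $(t,y)\in\operatorname{supp}\mu_j$ for some $j$. Its projection on the time axis is closed, and dense by (F1), so it is all of $\reals$. With $\bar g=\max_jg_j$, (F3) gives
\[
\bar gt-x\le\bar gt'-x'\quad\text{for }(t,x),(t',x')\in\Sigma,\ t<t'.
\]
Hence, apart from countably many times, $\Sigma$ is the graph of a function $\theta$, and $\bar gt-\theta(t)$ is nondecreasing. This function is bounded above and away from zero. By (F1), the $t$-marginal of $\mu_j$ has a density $f_j\le y_-^{-\alpha}$, the measure $\mu_j$ is carried by the graph $y=\theta(t)/g_j$, and
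\begin{equation}
\sum_jf_jg_j^{-\alpha}=\theta^{-\alpha}\quad\text{a.e.}
\label{eq:capacity}
\end{equation}

\emph{Step 2: transport of the flux.} Let $B_j(t)=t-\theta(t)/g_j$. Applying (F2) to derivatives of test functions shows that $t-y$ and $t$ have the same distribution under $\mu_j$. That is, $B_j$ preserves the measure $f_j\,dt$. This measure has no atoms, so $u\mapsto\mu_j\{t'-y'<u<t'\}$ is continuous, and by (F2) it equals $A_j$ everywhere.

Take $(t,y)\in\operatorname{supp}\mu_j$ and $u=t-y$. By (F3) with $j'=j$, support points with $t'>t$ have $t'-y'\ge u$, and those with $t'<t$ have $t'-y'\le u$. So $\{t'-y'<u<t'\}$ equals $\{u<t'<t\}$ up to a null set. With $\Phi_j(t)=\int_0^tf_j$, we obtain
\begin{equation}
\Phi_j(t)-\Phi_j(B_j(t))=A_j\quad\text{for $f_j\,dt$-a.e. }t.
\label{eq:fifo}
\end{equation}
For $f_j\,dt$-a.e.\ $t$, the following hold: $t$ is a non-isolated point of the set where \eqref{eq:fifo} is true; $\theta$ is differentiable at $t$; and $\Phi_j'=f_j>0$ at both $t$ and $B_j(t)$. The last statement uses that $B_j$ preserves the measure. Differentiating \eqref{eq:fifo} at such a point gives
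\begin{equation}
z_j(t):=1-\frac{\theta'(t)}{g_j}=\frac{f_j(t)}{f_j(B_j(t))}>0 .
\label{eq:jacobian}
\end{equation}

\emph{Step 3: entropy.} By \eqref{eq:jacobian} and the equality of distributions, $\int_0^Lf_j\ln z_j\,dt$ is the difference between the integrals of $\ln f_j(t-y)\,d\mu_j$ over $\{0\le t-y\le L\}$ and over $\{0\le t\le L\}$. These sets differ only where $t-y\in[-y_+,0]\cup[L-y_+,L]$. Since $f_j\ln f_j$ is bounded,
\begin{equation}
\Big|\int_0^Lf_j\ln z_j\,dt\Big|\le C .
\label{eq:entropy}
\end{equation}
Let $U=\theta^{1-\alpha}/(1-\alpha)$. By \eqref{eq:capacity},
\begin{equation}
\sum_jg_j^{1-\alpha}f_j\,(z_j-1)=-\theta'\theta^{-\alpha}=-U'\quad\text{a.e.}
\label{eq:exact}
\end{equation}
The function $U$ is bounded and $Ct-U(t)$ is nondecreasing. Its distributional derivative is therefore $U'\,dt-\nu$ for a singular measure $\nu\ge0$, and $-\int_0^LU'\le C-\nu[0,L]$. Put $\psi(z)=z-1-\ln z\ge0$. Then \eqref{eq:entropy} and \eqref{eq:exact} give
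\begin{equation}
\sum_jg_j^{1-\alpha}\int_0^Lf_j\,\psi(z_j)\,dt+\nu[0,L]\le C ,
\label{eq:dissipation}
\end{equation}
with $C$ independent of $L$. From $\psi(z)\ge(z-1)^2/(2\max\{1,z\})$ we get $|z-1|\le2\psi(z)+\sqrt{2\psi(z)}$. Hence \eqref{eq:exact}, \eqref{eq:dissipation} and Cauchy--Schwarz bound the total variation of $U$ on $[0,L]$ by $C\sqrt L$.

\emph{Step 4: identifying the level.} For a bounded interval $I$, (F2) gives $\int_If_j\theta/g_j=A_j|I|+O(1)$. Multiply by $g_j^{1-\alpha}$, sum over $j$, and use \eqref{eq:capacity} to get
\[
\int_I(\theta^{1-\alpha}-\theta_*^{1-\alpha})\,dt=O(1).
\]
Thus $\int_I|\theta-\theta_*|\le C+C|I|\operatorname{Var}_I(U)$, where $\operatorname{Var}_I$ is the total variation on $I$. Summing over $\lceil L^{3/4}\rceil$ equal subintervals of $[0,L]$ gives $\int_0^L|\theta-\theta_*|\le CL^{3/4}$. The $f_j$ are bounded, so the claim follows.
\end{IEEEproof}

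Entropy is a standard tool for renewal equations~\cite{MMP}. The particular point here is \eqref{eq:exact}. If the entropy of class $j$ is given the weight $g_j^{1-\alpha}$, the capacity constraint turns the coupling between the classes into a total derivative. The individual fluxes $f_j$ need not converge.

\subsection{Stability}
We return to the SC policy, with $\Lambda$ large. \emph{Time is measured from now on in units of $T_0$.} Let $\tau=ms$, which is smaller than any negative power of $k$. The inspections of a sortie, including travel, take between $c\tau/k$ and $C\tau/k$. A sortie that has claimed $Z$ targets so far has been running for at most
\begin{equation}
C\tau+\frac{Z}{32\lambda T_0}.
\label{eq:crude}
\end{equation}
In (S) this holds because $2r/v\le1/(32\lambda)$. In (H) it follows from the bound $C\sqrt{sZ}$ on the tour length and the inequality of arithmetic and geometric means.

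The \emph{age} $a_i(t)$ of tile $i$ is the time since the end of the last sortie that cleared it, or $t$ if there is none. A target is \emph{pending} if it is outstanding or has been claimed by a sortie still in progress. Let $V(t)\le t$ be the largest age of any tile or pending target.

\begin{lemma}
\label{lem:tail}
For all $t\ge0$ and $\ell\ge k^2$, $\Pr[V(t)>\ell]\le Cne^{-c\ell/k^2}$. Moreover, $\E[N(t)^2]\le Ck^{12}(\lambda T_0)^2$.
\end{lemma}
\begin{IEEEproof}
Suppose that $t\ge\ell$ and $V(t-\ell)\le2\ell$. Except on an event of probability $e^{-c\ell}$, at most $4\ell\lambda T_0$ targets arrive in $[t-3\ell,t]$. Sorties that meet $[t-\ell,t]$ can claim only these targets up to time $t$, and an agent claims each target at most once. So the second terms in \eqref{eq:crude} add up to at most $\ell/8$ for each agent. Consequently, each agent starts and completes at least $c\ell/\tau$ sorties in $[t-\ell,t-\ell/2]$, and every sortie in progress at time $t-\ell/2$ ends before $t$.

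Consider the first $\lceil c\ell/\tau\rceil$ sorties that each agent starts after time $t-\ell$. There are at least $c\ell n$ of them, and their random draws are independent. Except with probability $ne^{-c\ell/k^2}$, every tile is cleared by an exploratory sortie among them. In that case $V(t)\le\ell$. Therefore
\[
\Pr[V(t)>\ell]\le\Pr[V(t-\ell)>2\ell]+2ne^{-c\ell/k^2}.
\]
Iterate until the threshold exceeds the time, when the probability is zero. This proves the first claim. For the second, $N(t)$ is at most the number of arrivals in $[t-\lceil V(t)\rceil,t]$. Summing over the values of $\lceil V(t)\rceil$ and using Cauchy--Schwarz,
\[
\E[N(t)^2]\le C\sum_{\ell\ge1}(\lambda T_0\ell)^2\Pr[V(t)>\ell-1]^{1/2},
\]
and the terms with $\ell>k^4$ are negligible.
\end{IEEEproof}

\subsection{Typical Behavior of the Sorties}
Let $g_1,\dots,g_J$ be the values that $g$ takes on sets of positive area, and let $A_j=\int_{\{g=g_j\}}\varphi^\alpha$. Write $\varphi_i$ for the mean of $\varphi$ on tile $i$. The tile is \emph{tame, of class $j$}, if it is a square inside one piece of $\varphi$ and
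\begin{itemize}
\item for $\epsilon>0$: $R_k(z)^b=g_j$ whenever $|z/(\lambda_0\varphi_i)-1|\le k^{-3/2}$;
\item for $\epsilon=0$: $(\lambda_0\varphi_i)^b=g_j$.
\end{itemize}
The other tiles are \emph{wild}. For almost every $q$, the tile containing $q$ is eventually tame with $g_j=g(q)$. The shift $1/k$ in $R_k$ ensures this even when $\lambda_0\varphi(q)$ lies on the rounding grid. By dominated convergence, there are $o(n)$ wild tiles, and the sum of $s\varphi_i^\alpha$ over class $j$ tends to $A_j$.

A sortie is \emph{crowded} if its list shares a tile with the list of another sortie that overlaps it in time. It is \emph{regular} if it is neither crowded nor exploratory. Its \emph{record} is $(t,y)$, where $t$ is its end time and $y$ is the age of the cleared tile just before it ends. Simultaneous events are ordered in any fixed way.

\begin{proposition}
\label{prop:good}
Let $t_0\ge10k^4$. With probability at least $1-e^{-ck^2}$, the following hold for all times, and all sorties ending, in $[t_0-5k^4,t_0+2k^4]$.
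\begin{itemize}
\item[(P1)] $V(t)\le k^4$, every sortie lasts at most $\sigma=C\tau k^4$, and
\[
\frac{N(t)}{\lambda T_0}=(1+o(1))\sum_i\varphi(\tile_i)a_i(t)+o(1).
\]
\item[(P2)] In any unit of time, at most $Cn/k$ exploratory sorties and at most $n/k^6$ crowded sorties end.
\item[(P3)] An uncrowded sortie with record $(t,y)$ lasts at most $C\tau(1+\sqrt y)$. If its tile $i$ is tame, it lasts at least $c\tau y^\alpha$. If also $y\ge1/k$, it lasts $(1+o(1))\tau(\varphi_iy)^\alpha$.
\item[(P4)] If a regular sortie has record $(t,y)$, then all but $C_1n/k^5$ tiles $i'$ satisfy $a_{i'}(t)\le Cy+o(1)$. If the cleared tile has class $j$, those of them that have class $j'$ also satisfy
\[
g_{j'}a_{i'}(t)\le(1+o(1))g_jy+o(1).
\]
\end{itemize}
Here $C_1$ is a constant, and the $o(1)$ terms are bounded deterministically and uniformly in $t_0$.
\end{proposition}
\begin{IEEEproof}
We work on $[t_0-10k^4,t_0+3k^4]$ and exclude $e^{O(k)}$ events, each of probability at most $e^{-ck^2}$. Lemma~\ref{lem:tail}, applied at unit spacing, gives $V\le k^4$.

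\emph{Arrivals.} Divide time into steps of length $w/(k^2T_0)$. The mean number of arrivals in a probe during one step is at least $cpw/k^2=ck^6$. By Chernoff's bound, we may assume that the count in every probe and every tile, in every step, is within a factor $1\pm k^{-2}$ of its mean. The counts over all intervals of length at least $w/(2T_0)$ then have relative error $O(k^{-2})$.

In (H), consider a tame tile $i$ and a union $I$ of consecutive steps with $|I|\ge k^{-2}/2$. We may assume that the shortest tour through the corresponding arrivals has length $(1+o(1))\beta s\sqrt{\lambda T_0\varphi_i|I|}$. To see this, sandwich the arrivals between the uniform Poisson processes given by the minimum and maximum of $\varphi$ on the tile. Each has mean size at least $\Lambda$, so Theorem~\ref{thm:tsp} gives the required probability. By the choice of $T_0$, such a tour takes time $(1+o(1))\tau\sqrt{\varphi_i|I|}$.

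\emph{Proof of (P1).} The targets claimed by a sortie arrived in one tile during a period of length $k^4$, so \eqref{eq:crude} bounds its duration by $\sigma$. Tile $i$ holds no target that arrived before $t-a_i(t)-\sigma$. Unless a sortie in progress has begun to clear it, it holds all that arrived after $t-a_i(t)$. There are at most $m$ exceptional tiles, and they contribute $O(msk^4)=o(1)$ to the sum.

\emph{Proof of (P2).} Since a sortie lasts at least $c\tau/k$, at most $M=Ckn$ sorties start in any three units of time. Reveal, in order of starting time, the draws of the first $M$ sorties that start after a given integer time. Each is exploratory with probability $k^{-2}$. Its list collides with that of a sortie in progress with conditional probability at most $mD^2/n\le k^{-15}$. By Chernoff's bound, we may assume that there are at most $2M/k^2$ exploratory sorties and $2M/k^{15}$ collisions. A tile is listed by at most one sortie in progress that is not yet crowded, so a collision makes at most $D+1$ sorties newly crowded. This gives (P2).

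\emph{Proof of (P3).} No other agent clears a tile while it is on the list of an uncrowded sortie. When CLEAR starts, the tile therefore contains all arrivals from an interval of length at least $y-\sigma$, and only arrivals from an interval of length $y+\sigma$. In (S), the sweep takes $(1+o(1))\tau$ on a square and at most $C\tau$ on any tile, and the round trips take $O(rsk^4)=o(\tau)$. In (H), the general upper bound follows from Theorem~\ref{thm:tsp}. On a tame tile with $y\ge k^{-2}$, the tour takes $(1+o(1))\tau\sqrt{\varphi_iy}$. If $y<k^{-2}$, the inspections alone take $c\tau/k\ge c\tau\sqrt y$. If $y\ge1/k$, they are negligible in comparison with the tour.

\emph{Proof of (P4).} Treat the wild tiles as one more class. When a sortie starts, consider the $\lceil n/k^5\rceil$ oldest tiles of each class that has this many. The list misses such a set with conditional probability at most $e^{-D/k^5}=e^{-k^2}$, so we may assume that it meets all of them. Suppose the sortie is uncrowded, and a listed tile has age $a$ when it starts. By the arrival estimates, the score of that tile is
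\[
(1+o(1))\,T_0\,\hat g\,(a+O(\sigma)),
\]
where $c\le\hat g\le C$, and $\hat g=g_j$ if the tile is tame of class $j$. A regular sortie clears a tile of highest score. Comparing it with the old tile listed from each class gives (P4).
\end{IEEEproof}

\begin{lemma}
\label{lem:apriori}
There are constants $H_0\ge1$ and $y_->0$ such that, on the event of Proposition~\ref{prop:good} and for $|t-t_0|\le k$:
\begin{enumerate}
\item at most $C_1n/k^5$ tiles have $a_i(t)>2H_0$;
\item every regular record $(t,y)$ has $y\ge y_-$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\bar a=n^{-1}\sum_ia_i$. We show that if $H_0\le H\le2k^4$ and $\bar a(u-H)\le6H$, with $[u-H,u]$ in the interval of Proposition~\ref{prop:good}, then at most $C_1n/k^5$ tiles have $a_i(u)>2H$. By (P1), this implies $\bar a(u)\le3H$.

Suppose not. Then more than $C_1n/k^5$ tiles have age above $H$ throughout $(u-H,u]$. By (P4), every regular record in this interval has $y\ge cH$, so there are at most $Cn$ of them. By (P2), the number of uncrowded records is $M\le Cn(1+H/k)$. Their values of $y$ add up to at most $n(\bar a(u-H)+H)\le7nH$. The agents are never idle, so (P1)--(P3) and Cauchy--Schwarz give
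\[
m(H-\sigma)\le C\tau\big(M+\sqrt{7nHM}\big)+C\sigma nH/k^6 .
\]
Since $\tau n\le Cm$, this says $H\le C\big(1+H/k+\sqrt{H+H^2/k}\big)$, which is false if $H_0$ and $k$ are large.

Apply this implication on consecutive intervals of lengths $2^lH_0,\dots,2H_0,H_0$ ending at $t$, where $k^4\le2^lH_0<2k^4$. The first hypothesis holds by (P1), and each conclusion supplies the next hypothesis. This proves 1).

For 2), fix $0<\delta<1/2$ and suppose that half of the tiles have age at most $\delta$ at time $t$. At least $n/3$ of these are tame and have no crowded record in $[t-1,t]$. For such a tile, the records in $(t-2\delta,t]$ have $\sum y\ge\delta$, and so $\sum y^\alpha\ge\delta^\alpha$. By (P3), $cm\delta^\alpha\le m(2\delta+\sigma)$. As $\alpha<1$, this is false for a small fixed $\delta$ and large $\Lambda$. Hence half of the tiles are older than $\delta$, and (P4) gives $y\ge c\delta$.
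\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $L\ge1$. We claim that on the event of Proposition~\ref{prop:good},
\begin{equation}
\Big|\int_{t_0}^{t_0+L}\sum_i\varphi(\tile_i)a_i(t)\,dt-L\Theta\Big|\le CL^{3/4}+o(1),
\label{eq:window}
\end{equation}
uniformly in $m$, $t_0$ and the sample path, with $C$ independent of $L$. It is enough to prove this along a subsequence of an arbitrary sequence of such choices with $\Lambda\to\infty$. Shift time so that $t_0=0$.

Let $y_+=2H_0+1$. Call a record \emph{typical} if its sortie is regular, its tile is tame, and $y\le y_+$. Consider the records whose intervals $(t-y,t]$ meet a fixed bounded interval $I$. If $y>y_+$, then $(t-y,t)$ contains an integer time, within a bounded distance of $I$, at which the tile is older than $2H_0$. By Lemma~\ref{lem:apriori} there are $O(n/k^5)$ such records, and each has $y\le k^4$. Each tile has $O(1)$ regular records of the remaining kind, since these have $y\ge y_-$. With (P2), it follows that there are $O(n)$ typical records and $o(n)$ atypical ones. The atypical records have $\sum y=o(n)$, and they contribute $o(n)$ to $\sum_i\int_Ia_i$. By (P1)--(P3), their sorties have total duration $o(m)$.

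For each $j$, place a mass $s\varphi_i^\alpha$ at every typical record with $|t|\le k$ of every tile $i$ of class $j$. These measures on $\reals\times[y_-,y_+]$ are locally bounded, so along a subsequence they converge vaguely to measures $\mu_j$. We verify the hypotheses of Lemma~\ref{lem:fluid}.
\begin{itemize}
\item The sorties of each agent partition time into intervals of length at most $\sigma$. A typical sortie lasts $(1+o(1))ms\varphi_i^\alpha y^\alpha$ by (P3). Averaging the Riemann sums of $\zeta$ over the $m$ agents gives (F1).
\item The intervals $(t-y,t]$ of each tile partition time. Summing over class $j$ with weights $s\varphi_i^\alpha$ gives (F2).
\item Suppose that (F3) fails at $(t,y)$ and $(t',y')$. Then $t'-y'<t<t'$. For large $\Lambda$, a small neighborhood of $(t,y)$ contains a typical record of class $j$, and a small neighborhood of $(t',y')$ contains at least $cn$ typical records of class $j'$. The intervals of the latter all contain the end time of the former, so they belong to distinct tiles. At that time, the weighted ages of these tiles exceed $g_jy$ by a fixed amount. This contradicts (P4).
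\end{itemize}

Over the interval of a typical record of class $j$,
\[
\int_{t-y}^t\Big(a_i(u)-\frac{\theta_*}{2g_j}\Big)du=\frac{y}{2g_j}(g_jy-\theta_*).
\]
Multiply by $\varphi(\tile_i)$ and sum over the typical intervals contained in $[0,L]$. By Lemma~\ref{lem:fluid}, the sum is at most $CL^{3/4}+o(1)$ in absolute value. Typical intervals that contain $0$ or $L$ contribute $O(1)$, and atypical intervals contribute $o(1)$. Finally, the sum of $\varphi(\tile_i)\theta_*/(2g_j)$ over the tame tiles tends to $\frac12\theta_*\int_\Q\varphi/g$. This equals $\Theta$, because $\theta_*^{1-\alpha}=\int_\Q\varphi^\alpha g^{1-\alpha}$. We have proved \eqref{eq:window}.

By (P1), the same estimate holds with $N(t)/(\lambda T_0)$ as the integrand. By Lemma~\ref{lem:tail} and Cauchy--Schwarz, the complementary event contributes at most $CLk^6e^{-ck^2}$ to the expectation. Hence, uniformly in $t_0\ge10k^4$,
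\[
\Big|\frac1L\int_{t_0}^{t_0+L}\frac{\E[N(t)]}{\lambda T_0}\,dt-\Theta\Big|\le CL^{-1/4}+o(1).
\]
Average over consecutive windows, let $\Lambda\to\infty$, and then let $L\to\infty$. This proves \eqref{eq:main}. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:con}
A prior on the target density, a timetable and a partition of the environment are all dispensable in the two limits studied here. The outstanding targets record what the other agents have done, two looks at a small probe are enough to read that record, and a greedy response to it spaces the visits evenly. Table~\ref{tab:summary} collects the resulting system times. Its first two rows are the four values obtained in~\cite{EF} by four different policies.

\begin{table}[h]
\caption{Limit of $2\overline T_{\rm SC}/T_0$ for piecewise uniform $\varphi$ and $\epsilon=0$.}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.4}
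\begin{tabular}{|l|c|c|}
\hline
Tile preferred & $r\to0^+$ & $\lambda\to\infty$\\ \hline
most waiting time per unit of work & $(\int\sqrt\varphi)^2$ & $(\int\varphi^{2/3})^3$\\ \hline
longest since last cleared & $A$ & $(\int\sqrt\varphi)^2$\\ \hline
most targets per unit of work & $A$ & $A$\\ \hline
\end{tabular}
\end{table}

For small sensors, the closing question of~\cite{EF} has a three-part answer. Agents that always choose the richest region can lose an unbounded factor. Agents that respond to richness alone, but only in proportion to it, lose $4/\pi$ in the steady-state model, and no density rule has a better guarantee there. Agents that also measure the renewal rate lose asymptotically nothing, apart from the rounding factor when $\varphi$ is not piecewise uniform.

Several questions remain open. Theorem~\ref{thm:pi} concerns steady states, and we have not shown that a finite team using the proportional rule converges to its steady state. Our agents are myopic, and we have not shown that their behavior is a Nash equilibrium among far-sighted agents. Lemma~\ref{lem:fluid} needs finitely many classes, which is the reason for the rounding, and we do not know whether the rounding can be dropped for every Lipschitz density. Lastly, the logarithmic factors in Sec.~\ref{sec:alg} are far too large for direct use, and choosing the tile and sample sizes for a given $r$ will need a quantitative version of the argument.

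\end{document}
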